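# Robustness of the Multivariable Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear filter is a continuous function of the observation path. This paper asks whether the same is true of the particles that represent it in the feedback particle filter (FPF). With a scalar state or a scalar observation it is. In the multivariable setting it rarely is. The main results are,

(i) The particles depend continuously on the observations if and only if the Hessians of the gain potentials commute at every posterior.

(ii) In dimension two or more, this holds for every linear sensor if and only if the signal is linear and the prior is a Gaussian times a function of one linear form. For isotropic linear models, it holds at every observation noise level exactly when the prior is an orthogonal product of such densities.

(iii) For a generic prior, an arbitrarily small change of the observation path moves any finite number of particles arbitrarily close to any prescribed positions. Two observation channels suffice.

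## I. Introduction

Yang, Laugesen, Mehta and Meyn [1] extended the feedback particle filter from the scalar case to the model

$$dX_t=a(X_t)\,dt+\sigma\,dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t,$$

with $X_t\in\mathbb R^d$, $Z_t\in\mathbb R^m$, and independent standard Wiener processes $B,W$. They take $\sigma=1$, and any $\sigma\ge0$ is allowed here. Each particle obeys

$$dX^i_t=a\,dt+\sigma\,dB^i_t+K\big(dZ_t-\tfrac12(h+\hat h)\,dt\big)+\tfrac12\sum_j(DK_j)K_j\,dt.\tag{1}$$

The columns of the gain are $K_j=\nabla\phi_j$, where

$$\nabla\cdot(p\nabla\phi_j)=-(h_j-\hat h_j)\,p,\tag{2}$$

$p$ is the current posterior, and a hat denotes the mean under $p$.

Clark [2] showed that the posterior is *robust*: it is continuous in the observation path for the uniform norm. The question here is whether the particles are robust too. The contributions are:

• **A criterion.** A small, fast loop in the observations returns the posterior to where it was, but may displace the particles. The filter is robust exactly when this never happens, which is when the matrices $D^2\phi_j$ commute (Theorem 1).

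• **Classification for linear sensors.** The criterion involves the unknown solutions of (2). It is reduced to an explicit condition on the model (Theorem 2). Robustness forces a two-point form of the WDVV associativity equations, which is solved by Fourier analysis.

• **Steering.** For every admissible sensor with two independent channels and a generic prior, small loops act transitively on configurations of $N$ particles outside a null set, for every $N$ (Theorem 3).

The link between commuting vector fields and continuity in the driving path is due to Doss and Sussmann [3], and Theorem 1 adapts their method. With correlated noises, even the posterior can fail to be robust [4]. Coghi, Nilssen, Nüsken and Reich [5] prove continuity of the constant-gain approximation in a rough path topology, with the Lévy area supplied as extra data. Pathiraja, Reich and Stannat [6] derive the exact filter for smooth scalar observations. Neither paper determines when the uniform norm suffices.

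The commutator of Hessians governs the curvature of Otto's geometry of optimal transport [7]. Abdelgalil and Georgiou [8] study the corresponding holonomy when all linear, or all smooth, gradient fields are available as controls. Agrachev and Sarychev [9] prove that generic vector fields can steer finite ensembles, and their general strategy is followed for Theorem 3. The new difficulty is that the fields cannot be chosen or perturbed independently: all are determined, nonlocally, by one density.

Sec. II puts the filter in pathwise form. The three theorems appear in Secs. III–V, and the longer proofs are in the Appendix.

## II. Pathwise Form of the Filter

### A. Assumptions

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. The Schwartz space is $\mathscr S$, and $C_b^\infty$ is the space of functions bounded together with all derivatives. Convergence in $C^\infty$ means locally uniform convergence of all derivatives. The following are assumed throughout.

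**Assumption A1.** $a(x)=Ax+\tilde a(x)$ and $h(x)=Hx+\tilde h(x)$, with $\tilde a,\tilde h\in\mathscr S$.

**Assumption A2.** The prior $\pi_0$ lies in the class $\mathcal P$ of densities $p=e^{-V}$ with

$$V(x)=\tfrac12(x-\mu)^TS(x-\mu)+w(x),\qquad S>0,\quad w\in C_b^\infty .$$

The data $(\mu,S,w)$ are determined by $p$. A subset of $\mathcal P$ is *bounded* if $\mu,S,S^{-1}$ are bounded and $w$ is bounded in $C_b^\infty$. Convergence in $\mathcal P$ means boundedness together with convergence of $V$ in $C^\infty$. The *tilt* of $p$ by $\theta\in\mathbb R^m$ is $p^\theta\propto e^{\theta\cdot h}p$, which is again in $\mathcal P$.

### B. Posterior and gain

Let $\mathcal C$ be the continuous paths $z:[0,T]\to\mathbb R^m$ with $z_0=0$, under the uniform norm. For piecewise $C^1$ paths, the posterior $\pi_t^z$ is the normalized solution of the Zakai equation

$$\partial_t\rho=\tfrac{\sigma^2}{2}\Delta\rho-\nabla\cdot(a\rho)+\big(h\cdot\dot z-\tfrac12|h|^2\big)\rho,\qquad\rho_0=\pi_0 .\tag{3}$$

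Following Clark, put $q_t^z=(\pi_t^z)^{-z_t}$.

**Lemma 1.** The map $(t,z)\mapsto q_t^z$ extends to a continuous map $[0,T]\times\mathcal C\to\mathcal P$ that takes bounded sets to bounded sets. The derivative $\partial_t\nabla\log q_t^z$ exists, is continuous in $(t,z)$ with values in $C^\infty$, and is $O(\langle x\rangle)$ uniformly for bounded $z$.

For $p\in\mathcal P$, let $\mathcal D=\Delta-\nabla V\cdot\nabla$ be the generator of the Smoluchowski diffusion $\Phi$. As in [1], define

$$G_pf(x)=\int_0^\infty\mathsf E[f(\Phi_s)-\hat f\mid\Phi_0=x]\,ds .$$

Then $\phi_j=G_ph_j$ and $K_j[p]=\nabla\phi_j$.

**Lemma 2.** Let $f$ be smooth with linear growth. With constants uniform on bounded subsets of $\mathcal P$:

(i) $|Gf|+|\nabla Gf|\le C\|f/\langle x\rangle\|_\infty\langle x\rangle$ and $-\mathcal DGf=f-\hat f$. Any smooth $u$ of linear growth with $\mathcal Du+f$ constant differs from $Gf$ by a constant.

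(ii) The map $\nabla f\mapsto\nabla Gf$ is bounded on $C_b^\infty$.

(iii) If $p_n\to p$ in $\mathcal P$, $f_n\to f$ in $C^\infty$, and $|f_n|\le C\langle x\rangle$, then $\nabla G_{p_n}f_n\to\nabla G_pf$ in $C^\infty$.

(iv) Let $p_s$ be a continuous curve in $\mathcal P$, with $\partial_s\nabla V$ continuous in $C^\infty$ and uniformly $O(\langle x\rangle)$. If $\nabla f\in C_b^\infty$, then

$$\partial_s\nabla Gf=-\nabla G(\partial_s\nabla V\cdot\nabla Gf).$$

Both lemmas are proved in Appendix A. By (ii), part (iv) can be iterated along the families $e^{\theta\cdot h-\sum s_lg_l}p$ with $g_l\in\mathscr S$. The gain is therefore smooth in $(\theta,s,x)$, and each derivative is continuous in $p$.

### C. Particle dynamics

The gain at time $t$ is $K[(q_t^Z)^{Z_t}]$, and $q_t^Z$ is differentiable in $t$. Converting (1) to Stratonovich form and inserting a piecewise $C^1$ path gives

$$
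\begin{aligned}
dX_t&=b\,dt+K\dot z_t\,dt+\sigma\,dB_t,\\
b&=a-\tfrac12K(h+\hat h)-\tfrac12\sum_j\partial_{\theta_j}K_j ,
\end{aligned}\tag{4}
$$

with coefficients computed from $\pi_t^z$. The last term of $b$ comes from the dependence of the gain on $Z_t$. It is absent from the formal ODE of [1] and appears in [6, (2.18)]. The three theorems hold with or without it.

The coefficients are smooth in $x$ and grow at most linearly. For each path of $B$, (4) therefore defines a flow of homeomorphisms $x\mapsto X_t^z(x)$ of $\mathbb R^d$.

**Definition 1 (Robust filter).** The FPF is *robust* if, for all $T$ and $x$, the map $z\mapsto X^z(x)$ has a continuous extension to $\mathcal C$. Particle paths carry the topology of uniform convergence in probability.

**Remark 1.** This is the exact filter of [1], whose gain is computed from the posterior and not from a finite sample. If $X_0\sim\pi_0$ then $X_t^z\sim\pi^z_t$, which is always continuous in $z$. Definition 1 concerns the trajectories that a simulation produces.

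## III. Curvature of the Gain

Fix $p\in\mathcal P$, and define vector fields on $\mathbb R^m\times\mathbb R^d$ by

$$E_j=\partial_{\theta_j}+K_j[p^\theta]\cdot\nabla_x .$$

For a piecewise $C^1$ path $\gamma:[0,1]\to\mathbb R^m$, let $\mathcal T_\gamma$ be the time-one map of $\dot x=K[p^{\gamma}](x)\,\dot\gamma$. The *curvature* is the bounded vector field

$$R_{jk}=[E_j,E_k]=\partial_{\theta_j}K_k-\partial_{\theta_k}K_j+(D^2\phi_k)K_j-(D^2\phi_j)K_k .$$

**Definition 2 (Flat density).** A density is *flat* if the matrices $D^2\phi_j(x)$, $1\le j\le m$, commute at each $x$.

By Lemma 2(iii), limits of flat densities are flat.

**Lemma 3.** The curvature satisfies

$$\nabla\cdot(p^\theta R_{jk})=0,\qquad DR_{jk}-(DR_{jk})^T=2[D^2\phi_k,D^2\phi_j].\tag{5}$$

The density $p^\theta$ is flat if and only if every $R_{jk}(\theta,\cdot)$ vanishes.

*Proof.* By (2), each $E_j$ preserves the measure $p^\theta(x)\,dx\,d\theta$, and hence so does $R_{jk}$. The second identity follows by differentiation, because the first two terms of $R_{jk}$ are gradients. If the Hessians commute, then $R_{jk}=\nabla u$ with $u$ Lipschitz and $\mathcal Du=0$. By Lemma 2(i), $u$ is constant. The converse is immediate from (5). ∎

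The map $\mathcal T_\gamma$ is realized in the filter by inserting $\gamma$ rapidly into the observations.

**Lemma 4.** Let $z$ be piecewise $C^1$ and $p=\pi^z_{t_0}$. Let $\gamma(0)=0$, extend $\gamma$ by constants, and put $z_t^\varepsilon=z_t+\gamma((t-t_0)/\varepsilon)$. As $\varepsilon\to0$,

$$\pi^{z^\varepsilon}_{t_0+\varepsilon}\to p^{\gamma(1)},\qquad X^{z^\varepsilon}_{t_0+\varepsilon}(x)\to\mathcal T_\gamma\big(X^z_{t_0}(x)\big)\quad\text{a.s.}$$

*Proof.* The paths $z^\varepsilon$ are uniformly bounded and equal $z$ up to $t_0$. The derivative bound in Lemma 1 gives $\pi^{z^\varepsilon}_{t_0+\varepsilon s}\to p^{\gamma(s)}$ uniformly in $s\in[0,1]$. Write (4) in integral form in the variable $s$. Every term except the integral of $K\dot\gamma$ tends to zero, and Gronwall's inequality gives the second limit. ∎

**Theorem 1.** The following are equivalent:

(a) The FPF is robust.

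(b) For all $T$ and $x$, the map $z\mapsto X^z(x)$ is continuous on piecewise $C^1$ paths in the uniform norm.

(c) Every posterior $\pi_t^z$ is flat.

In particular, the filter is robust when $d=1$ or $m=1$. The proof is in Appendix B.

## IV. Linear Sensors

In this section $d\ge2$ and $h(x)=Hx$.

### A. Main result

**Definition 3 (Ridge density).** A density in $\mathcal P$ is a *ridge density* if $w(x)$ is a function of a single linear form $\ell\cdot x$. The matrix $S$ is unrestricted. A density is an *orthogonal product of ridge densities* if it factorizes over an orthogonal decomposition of $\mathbb R^d$, with a ridge density on each summand.

**Theorem 2.**

(i) The FPF is robust for every matrix $H$ if and only if $\tilde a=0$ and $\pi_0$ is a ridge density.

(ii) Let $a(x)=\alpha x$ with $\alpha\in\mathbb R$. The FPF is robust for every $H=\kappa I$, $\kappa>0$, if and only if $\pi_0$ is an orthogonal product of ridge densities. When $\alpha=\sigma=0$, this equivalence holds for each single $\kappa$.

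The potentials for the sensor $Hx$ are linear combinations of those for $h(x)=x$. Flatness is thus the same condition for all invertible $H$, and it implies flatness for every other $H$. The main step is a rigidity property of Poisson's equation.

**Proposition 1.** Let $p\in\mathcal P$ and $h(x)=x$. Suppose the density proportional to $e^{v\cdot x-\tau|x|^2/2}p$ is flat for all $v\in\mathbb R^d$ and $\tau>0$. Then there are orthonormal vectors $e_i$ and nonconstant functions $w_i$, $i\in J$, such that

$$w(x)=\text{const}+\sum_{i\in J}w_i(e_i\cdot x),\qquad e_i^TS^ne_j=0\quad(i\ne j,\ n\ge0).\tag{6}$$

Consequently $p$ is an orthogonal product of ridge densities.

The proofs are in Appendices C and D.

### B. Example

Consider a constant parameter in $\mathbb R^2$, observed through $h(x)=x$. Fix $\epsilon\neq0$ and take, up to normalization,

$$
\begin{aligned}
V_1&=x_1^2+x_2^2+\epsilon\cos x_1\cos x_2,\\
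V_2&=x_1^2+x_2^2+\epsilon\cos x_1\cos 2x_2,\\
V_3&=x_1^2+2x_2^2+\epsilon\cos x_1\cos x_2 .
\end{aligned}
$$

The prior $e^{-V_1}$ factorizes along the diagonals, so its filter is robust. The other two filters are not. For $V_2$, the frequencies $(1,2)$ and $(1,-2)$ are not orthogonal. For $V_3$, the matrix $S$ couples the diagonals.

**Remark 2.** For a moving signal, Theorem 2 concerns families of sensors. For one fixed sensor, Theorem 1 is still an exact criterion, but no explicit list of priors is claimed.

## V. Steering the Particles

Now let $d,m\ge2$, and allow nonlinear $a$ and $h$.

**Assumption A3.** No nontrivial linear combination of $h_1$ and $h_2$ is constant on a nonempty open set.

For a linear sensor, this says that the first two rows of $H$ are independent.

**Theorem 3.** Assume A3 and fix $p\in\mathcal P$. For $g$ in a residual subset of $\mathscr S$, the filter with prior $\pi_0\propto e^{-g}p$ admits a closed null set $\Gamma\subset\mathbb R^d$ with the following property.

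Take any $N$, any distinct $x^1,\dots,x^N\notin\Gamma$, any $y^1,\dots,y^N\in\mathbb R^d$, and any piecewise $C^1$ path $z$. There are deterministic piecewise $C^1$ paths $z^n$, equal to $z$ outside $[0,1/n]$, with $\|z^n-z\|_\infty\le1/n$ and

$$X_t^{z^n}(x^i)\to X_t^{z}(y^i)\quad\text{in probability, for all }t>0\text{ and all }i.$$

An i.i.d. sample from the prior almost surely satisfies the hypothesis on the $x^i$. The perturbation depends on the initial positions, but not on the noises $B^i$. When $\sigma=0$, the whole ensemble can be made to converge to one chosen point at time $T$, although $\pi_T^{z^n}\to\pi_T^z$.

The theorem rests on an exact statement about loops. Both are proved in Appendix E.

**Proposition 2.** Under A3, for a residual set of $g$, the density proportional to $e^{-g}p$ admits a closed null set $\Gamma$ with the following property. Let $(x^i)$ and $(y^i)$ be $N$-tuples of distinct points outside $\Gamma$, and let $r>0$. Then some piecewise linear loop $\gamma$, based at $0$ and contained in $\{|\theta|<r\}$, satisfies $\mathcal T_\gamma x^i=y^i$ for all $i$.

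## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Write $\pi_0=f_0\,\mathcal N(\nu_0,\Sigma_0)$ with $\log f_0\in C_b^\infty$. Let $\rho^0$ solve (3) with $\tilde a=\tilde h=0$ and $f_0=1$. By the Kalman–Bucy equations, $e^{-z_t\cdot Hx}\rho^0_t\propto\mathcal N(\nu_t,\Sigma_t)$, where

$$
\begin{aligned}
\dot\Sigma&=A\Sigma+\Sigma A^T+\sigma^2I-\Sigma H^TH\Sigma,\\
\dot\nu&=(A-\Sigma H^TH)\nu-(\Sigma A^T+\sigma^2I)H^Tz .
\end{aligned}\tag{7}
$$

Put $u=\nabla\log\rho^0=H^Tz_t-\Sigma_t^{-1}(x-\nu_t)$ and $\zeta=z_t\cdot\tilde h$. Substituting $\rho=\rho^0e^\zeta f$ in (3) gives $\partial_tf=\frac{\sigma^2}2\Delta f+\beta\cdot\nabla f+Uf$, with

$$
\begin{aligned}
\beta&=\sigma^2(u+\nabla\zeta)-a,\\
U&=\tfrac{\sigma^2}{2}\big(\Delta\zeta+2u\cdot\nabla\zeta+|\nabla\zeta|^2\big)-\tilde a\cdot u-a\cdot\nabla\zeta-\nabla\cdot\tilde a-Hx\cdot\tilde h-\tfrac12|\tilde h|^2 .
\end{aligned}
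$$

Here $U\in\mathscr S$, the field $\beta$ is affine plus Schwartz, and $\dot z$ has disappeared. Thus $q_t^z\propto f_t\,\mathcal N(\nu_t,\Sigma_t)$, where

$$f_t(x)=\mathsf E\Big[f_0(Y_t)\exp\int_0^tU_{t-s}(Y_s)\,ds\Big],\tag{8}$$

and $dY_s=\beta_{t-s}(Y_s)\,ds+\sigma\,dB_s$, $Y_0=x$. The $x$-derivatives of $Y_s$ have deterministic bounds. Hence $\log f_t$ is bounded in $C_b^\infty$ for bounded $z$.

Formulas (7)–(8) make sense for continuous $z$. By Gronwall's inequality and dominated convergence, they are continuous in $(t,z)$. They are likewise continuous in the initial data and in $(A,\tilde a,\sigma)$, which is used in Appendix D. The claims about $\partial_t$ follow from (7) and the equation for $f$. ∎

*Lemma 2.* Three standard estimates hold uniformly on bounded subsets of $\mathcal P$:

$$
\begin{aligned}
|e^{s\mathcal D}f-\hat f|&\le Ce^{-cs}\|f/\langle x\rangle\|_\infty\langle x\rangle,\\
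\|\nabla e^{s\mathcal D}f\|_\infty&\le Ce^{-cs}\|\nabla f\|_\infty,\\
|\nabla e^{s\mathcal D}f|&\le Cs^{-1/2}(e^{s\mathcal D}f^2)^{1/2}\qquad(s\le1).
\end{aligned}
$$

The first is Harris' theorem [10]. Indeed $\mathcal D\langle x\rangle\le C-c\langle x\rangle$, and minorization on balls follows by Girsanov comparison with the case $w=0$. The second is Eberle's contraction theorem [11]. It applies because $D^2V$ is bounded and $(x-y)\cdot(\nabla V(x)-\nabla V(y))\ge c|x-y|^2$ for large $|x-y|$. The third follows from the Bismut–Elworthy–Li formula [12].

Integrate separately over $s\le1$ and $s\ge1$, using the semigroup property. This gives the bound and the equation in (i), and also

$$\|\nabla Gf\|_\infty\le C\min(\|f\|_\infty,\|\nabla f\|_\infty).\tag{9}$$

If $v$ has linear growth and $\mathcal Dv=c_0$ is constant, then $v+c_0s=e^{s\mathcal D}v\to\hat v$. So $v$ is constant, which proves uniqueness.

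For (ii), suppose the derivatives of $u=Gf$ of orders $1,\dots,k$ are bounded. Differentiating the equation shows that $\mathcal D\partial^\alpha u$ is bounded for $|\alpha|=k$. Uniqueness and (9) then bound $\nabla\partial^\alpha u$.

Part (iii) follows from the bound in (i), interior elliptic estimates, and uniqueness. Uniqueness also gives

$$\nabla G_{p'}f-\nabla G_pf=-\nabla G_p\big(\nabla(V'-V)\cdot\nabla G_{p'}f\big).$$

Taking difference quotients and using (ii) and (iii) proves (iv). ∎

### B. Proof of Theorem 1

Clearly (a) implies (b).

*(b) implies (c).* Suppose $\pi^z_{t_0}$ is not flat. By density, $z$ may be taken piecewise $C^1$. By Lemma 3, the flow $e^{sR_{jk}}$ differs from the identity for some $j,k$ and $s>0$. Since $X^z_{t_0}$ is a homeomorphism, there is a rational $x$ such that $e^{sR_{jk}}$ moves $X^z_{t_0}(x)$ with positive probability.

Let $\gamma_n$ make $n^2$ turns around a square of side $\sqrt s/n$ in the $(\theta_j,\theta_k)$-plane. The commutator formula for flows gives $\mathcal T_{\gamma_n}\to e^{sR_{jk}}$ pointwise. Insert $\gamma_n$ at $t_0$, with $\varepsilon_n\to0$ so fast that the error in Lemma 4 tends to zero in probability. The resulting paths $z^n$ converge uniformly to $z$, but

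$$X^{z^n}_{t_0+\varepsilon_n}(x)-X^z_{t_0+\varepsilon_n}(x)\to(e^{sR_{jk}}-\mathrm{id})\big(X^z_{t_0}(x)\big).$$

This contradicts (b).

*(c) implies (a).* By Lemma 4 and closedness, every tilt of every $q_t^z$ is flat. The fields $E_j$ built on $q_t^z$ therefore commute. Let $F(t,\theta,\cdot)$ be the transport from $\theta$ to $0$. It is independent of the path used, so $E_jF=0$.

Compute $F$ along the straight segment, and take $z$ and $\theta$ bounded. By Lemmas 1 and 2, $F$ and its inverse in $x$ differ from the identity by maps bounded in $C_b^\infty$. Moreover $\partial_tF=O(\langle x\rangle)$. All these maps are continuous in $(t,\theta,z)$ with values in $C^\infty$.

For piecewise $C^1$ paths, put $Y_t=F(t,z_t,X_t)$. In Itô's formula the coefficient of $\dot z_j$ is $E_jF=0$, so

$$dY_t=\big(\partial_tF+(DF)b+\tfrac{\sigma^2}2\Delta F\big)dt+\sigma\,DF\,dB_t .$$

As functions of $Y$, these coefficients are defined for all $z\in\mathcal C$ and are continuous in $z$. They are locally Lipschitz with linear growth, uniformly along convergent sequences of paths. The usual stability theorem for SDEs shows that $Y$ is continuous in $z$, uniformly in time and in probability. Inverting $F$ gives the required extension. ∎

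### C. Proof of Proposition 1

Put $P=\tau I+S$. By hypothesis, for every $c\in\mathbb R^d$, the density with potential $\frac12(x-c)^TP(x-c)+w(x)$ is flat. Below, $V$, $\mathcal D$, $G$ and $\Phi$ refer to this density, and $\tau$ is large.

Let $\psi_j=G((Px)_j)$. The Hessians $\Psi_j=D^2\psi_j$ commute. Since $-\mathcal Dx_j=(P(x-c))_j+\partial_jw$,

$$\psi_j=x_j-G(\partial_jw)+\text{const}.\tag{10}$$

Write $D_x\Phi_s=e^{-\tau s}M_s$. Then $\dot M_s=-(S+D^2w(\Phi_s))M_s$ and $M_0=I$, so $|M_s|\le e^{Cs}$ with $C$ independent of $\tau$. Differentiating (10),

$$\nabla\psi_j=e_j-\int_0^\infty e^{-\tau s}\,\mathsf E\big[M_s^T\nabla\partial_jw(\Phi_s)\big]ds .\tag{11}$$

Put $N_k=D^2\partial_kw$. Two differentiations of Poisson's equation give

$$\mathcal D\Psi_j-(D^2V)\Psi_j-\Psi_j(D^2V)=\sum_k(\partial_k\psi_j)N_k .$$

Since $\Psi_j$ is bounded, Itô's formula applied to $e^{-2\tau s}M_s^T\Psi_j(\Phi_s)M_s$ yields

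$$\Psi_j=-\sum_k\int_0^\infty e^{-2\tau s}\,\mathsf E\big[\partial_k\psi_j(\Phi_s)\,M_s^TN_k(\Phi_s)M_s\big]ds .\tag{12}$$

**Step 1: a two-point identity.** Let $\tau\to\infty$ with $x$ and $c$ fixed. Then $\nabla\psi_j\to e_j$ uniformly, $M_{r/\tau}\to I$, and $\Phi_{r/\tau}\to c+e^{-r}(x-c)$ in probability. By dominated convergence in (12),

$$-\tau\Psi_j(x)\to\int_0^1u\,N_j\big(c+u(x-c)\big)\,du .$$

These limits commute for all $x$ and $c$. Restrict $N_j$ to a line with affine parameter $s$. It follows that the matrices

$$T_j(\alpha,\beta)=\int_\alpha^\beta(s-\alpha)N_j(s)\,ds$$

commute for all $\alpha,\beta$. Differentiate $[T_j,T_k]=0$ in $\beta$ and divide by $\beta-\alpha$. Then differentiate twice in $\alpha$, using $\partial_\alpha^2T_j=N_j(\alpha)$. The result is

$$[N_j(x),N_k(y)]+[N_j(y),N_k(x)]=0\qquad\text{for all }x,y\in\mathbb R^d.\tag{13}$$

At $x=y$ these are the WDVV, or commutativity, equations for $w$; see [13].

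**Step 2: the spectrum of $w$.** Take the $(j,k)$ entry of (13), sum over $j<k$, and Fourier transform in $(x,y)$. This gives

$$(\xi\cdot\eta)\,|\xi\wedge\eta|^2\;\mathcal Fw(\xi)\otimes\mathcal Fw(\eta)=0 .$$

The support of a tensor product is the product of the supports. Hence any two points of $\operatorname{supp}\mathcal Fw$ are parallel or orthogonal. After a rotation, the support lies in the coordinate axes.

Let $\chi\in\mathscr S$ have a Fourier transform with compact support meeting only the $i$-th axis. Then $\chi*w$ has its spectrum in that axis, so it is polynomial in the other variables. Being bounded, it depends on $x_i$ alone.

For $j\ne k$, it follows that $\partial_j\partial_kw$ has its spectrum in $\{0\}$. It is thus a polynomial, and it vanishes because $\partial_kw$ is bounded. This proves the first part of (6). Each $w_i$ is bounded and nonconstant, so $w_i'''\not\equiv0$.

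**Step 3: the quadratic part.** Suppose the second part of (6) fails. Let $n\ge1$ be least such that $(S^n)_{ij}\ne0$ for some distinct $i,j\in J$.

Let $\Pi$ be the coordinate projection onto $J$. The matrices $\Pi S^r\Pi$ with $r<n$ are diagonal, and so is $D^2w=\Pi(D^2w)\Pi$. Consider any product of factors $S$ and $D^2w(\cdot)$ containing fewer than $n$ factors $S$. Its $(k,l)$ entry is then zero for distinct $k,l\in J$.

Let $(\Phi',M')$ be an independent copy of $(\Phi,M)$, and expand $M$ and $M'$ in iterated integrals. With $u=s+s'$, for distinct $k,l\in J$,

$$(M_sM_{s'}'^{\,T})_{kl}=\frac{(-u)^n}{n!}(S^n)_{kl}+O(u^{n+1}e^{Cu}).\tag{14}$$

The error bound is deterministic and independent of $\tau$. Using (14) with $s'=0$ in (11) gives $\partial_k\psi_i=O(\tau^{-n-1})$ for $k\in J\setminus\{i\}$. Also $N_k=w_k'''e_ke_k^T$ for $k\in J$, and $N_k=0$ otherwise. So (12) becomes

$$\Psi_i=-\int_0^\infty e^{-2\tau s}\,\mathsf E\big[(w_i'''\,\partial_i\psi_i)(\Phi_s)\,M_s^Te_ie_i^TM_s\big]ds+O(\tau^{-n-2}).$$

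The main term is $O(\tau^{-1})$. Write $\Psi_j$ in the same way using the independent copy, and multiply. The errors contribute $O(\tau^{-n-3})$, and the product of the main terms contains the scalar (14) with $(k,l)=(i,j)$. At $x=c$, dominated convergence gives

$$\tau^{n+2}\,\Psi_i\Psi_j(c)\to(-1)^n\,\frac{n+1}{2^{n+2}}\,(S^n)_{ij}\,w_i'''(c_i)\,w_j'''(c_j)\;e_ie_j^T,$$

where $\int_0^\infty e^{-2u}u^{n+1}\,du/n!=(n+1)/2^{n+2}$ was used. For suitable $c$ the limit is not symmetric. But a product of commuting symmetric matrices is symmetric. This proves (6).

Finally, the spaces $\operatorname{span}\{S^ne_i:n\ge0\}$, $i\in J$, are mutually orthogonal and $S$-invariant. The density factorizes over these spaces and the orthogonal complement of their sum. Each factor is a ridge density. ∎

### D. Proof of Theorem 2

*Sufficiency.* Let $w=w_1(\ell\cdot x)$. Formula (10), with $P=S$, shows that all the Hessians are scalar multiples of $D^2G(w_1'(\ell\cdot x))$. So ridge densities are flat. For an orthogonal product, $G$ acts separately on functions of each factor, and Hessians from different factors occupy different diagonal blocks. These products are flat too.

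If $\tilde a=\tilde h=0$, then $U=0$ in (8), and $Y_t$ is a fixed linear function of $x$ plus a random vector not depending on $x$. Ridge priors therefore have ridge posteriors. In case (ii), equation (3) factorizes over every orthogonal decomposition. Theorem 1 now gives robustness in both cases.

*Necessity for the prior.* Suppose the filter is robust for $H=\kappa H_0$ and all $\kappa>0$, with $H_0$ invertible. Take $z_t=\kappa ty$. In the time variable $\tau=\kappa^2t$, (3) is the equation for drift $a/\kappa^2$, noise $\sigma/\kappa$, sensor $H_0$, and path $\tau y$. Letting $\kappa\to\infty$ in (7)–(8) shows that

$$\exp\big(\tau y\cdot H_0x-\tfrac\tau2|H_0x|^2\big)\,\pi_0\tag{15}$$

is flat after normalization, for all $y$ and $\tau>0$. If $a=0$ and $\sigma=0$, these densities are already posteriors for any single $\kappa$. With $H_0=I$, Proposition 1 completes (ii).

In case (i), $H_0$ is arbitrary. Proposition 1 then applies to $e^{-x^TS'x/2}\pi_0$ for every $S'>0$. The lines $\mathbb Re_i$ are determined by $w$. If there were two of them, (6) would give $e_i^T(S+S')e_j=0$ for every $S'$, which is impossible. So $\pi_0$ is a ridge density.

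*Necessity for the drift.* Fix $v\in\mathbb R^d$ and an invertible $H$. Let $\eta\in C_c^\infty(0,1)$ be nonnegative with integral one. On $[0,\varepsilon]$, use the pulse defined by $H^Tz_t=\varepsilon^{-1}\eta(t/\varepsilon)v$.

By (7), $\nu_t$ stays bounded, $\Sigma_\varepsilon\to\Sigma_0$, and $\nu_\varepsilon\to\nu_0-(\Sigma_0A^T+\sigma^2I)v$. In (8),

$$\beta=\sigma^2H^Tz_t+O(\langle x\rangle),\qquad U=-\tilde a\cdot H^Tz_t+O(1),$$

and the remainders have uniformly bounded $x$-derivatives. Since $\int|z_t|\,dt$ is fixed, $\log f_\varepsilon$ is bounded in $C_b^\infty$, and

$$f_\varepsilon(x)\to f_0(x+\sigma^2v)\,e^{-k_v(x)},\qquad k_v(x)=\int_0^1v\cdot\tilde a(x+r\sigma^2v)\,dr .$$

Thus $\pi^z_\varepsilon$ converges in $\mathcal P$ to a density $\tilde\pi$ that does not depend on $H$. Follow the pulse by an arbitrary path. This exhibits every posterior started from $\tilde\pi$ as a limit of posteriors started from $\pi_0$, so all of them are flat. By the previous part, $\tilde\pi$ is a ridge density.

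The Schwartz function $k_v$ is therefore a difference of two functions, each depending on one linear form. Its Fourier transform is continuous and supported on two lines, so $k_v=0$. Replace $v$ by $sv$, divide by $s$, and let $s\to0$. This gives $v\cdot\tilde a=0$ for all $v$. ∎

### E. Proofs of Proposition 2 and Theorem 3

Only the $(\theta_1,\theta_2)$-plane is used. Write $R=R_{12}$ and $Q_j=D^2\phi_j$, and let $Q^\circ$ be the traceless part of a matrix $Q$. Let $\delta$ denote the derivative at $s=0$ along $V+sg$, for $g\in C_c^\infty$. By Lemma 2,

$$\delta K_j=-\nabla G(\nabla g\cdot K_j).\tag{16}$$

Let $\Pi_\xi$ be the orthogonal projection onto $\xi^\perp$, and put

$$\omega(\xi)=(K_1\cdot\xi)\,Q_2\xi-(K_2\cdot\xi)\,Q_1\xi .$$

A point $x$ is *regular* if the vectors $\Pi_\xi\omega(\xi)$, $|\xi|=1$, evaluated at $(0,x)$, span $\mathbb R^d$. This condition is open in the density and the point. Let $\Gamma$ be the closed set of irregular points.

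**Transversality.** The following form of Thom's theorem is used twice. Let $F$ map an open subset of $\mathscr S\times\mathbb R^k$ to $\mathbb R^l$, with the smoothness stated after Lemma 2. Suppose $g\mapsto\delta F$ is onto at every point. Then, for a residual set of first arguments, $F$ is transverse in its second argument to any given finite collection of submanifolds.

To see this, note that near each point finitely many directions $g$ make $F$ a submersion. Apply Sard's theorem on the translates of their span. Failure of transversality on given compact pieces of the domain and the submanifold is then a closed, nowhere dense condition. Countably many pieces suffice, because $\mathscr S$ is a separable Fréchet space.

**Step 1: one potential can be perturbed freely.** Let $\phi$ be a nontrivial linear combination of $\phi_1,\phi_2$, with gradient $K$ and Hessian $Q$. The claim is that $g\mapsto(\delta K(x),\delta Q^\circ(x))$ is onto, for every $x$.

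Suppose the functional $\ell(\psi)=v\cdot\nabla\psi(x)+\operatorname{tr}(MD^2\psi(x))$, with $M$ symmetric and traceless, annihilates every $\delta\phi$. Define a distribution by $\Lambda(\psi)=\ell(G\psi)$. Then

$$\Lambda(\mathcal D\psi)=-\ell(\psi),\qquad\Lambda(K\cdot\nabla g)=0 .$$

By the first identity and ellipticity, $\Lambda$ is a smooth function $u$ away from $x$. Lemma 2(i) and interior estimates give $|\Lambda(\psi)|\le C\|\psi\|_\infty$ for $\psi$ supported outside a fixed ball about $x$. So $u$ is integrable outside that ball.

The second identity says $\nabla\cdot(uK)=0$ away from $x$. Hence $\nabla\cdot(|u|K)=0$ there in the weak sense. Test this against $f(\phi)$, where $f$ is smooth, bounded, nondecreasing, and zero near $\phi(x)$. A cutoff at infinity can be removed because $K$ is bounded. The result is

$$\int|u|\,|K|^2f'(\phi)=0 .$$

So $u=0$ on $\{K\ne0,\ \phi\ne\phi(x)\}$. This set is dense, because A3 prevents $\phi$ from being constant on an open set. Thus $\Lambda$ is supported at $x$.

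If $\Lambda\neq0$ has order $r$, then $\Lambda\circ\mathcal D$ has order exactly $r+2$. This forces $r=0$ and makes $M$ a nonzero multiple of the identity, a contradiction. Hence $\Lambda=0$ and $\ell=0$.

**Step 2: the set $\Gamma$ is small.** By Step 1 and transversality, a residual set of densities has the following properties.

(a) There is no $(x,\alpha)$ with $K_2=\alpha K_1$ and $Q_2^\circ=\alpha Q_1^\circ$. These are at least $d+2$ equations in $d+1$ unknowns.

(b) The sets $\{K_1=0\}$ and $\{Q_1^\circ=0\}$ are submanifolds of codimension at least two, possibly empty.

(c) If $d\ge3$, the same holds for the set where $K_1\ne0$ and $\xi^TQ_1\xi$ is a multiple of $|\xi|^2$ on $K_1^\perp$. Its codimension is $d(d-1)/2-1$.

The claim is that $\Gamma$ lies in the sets in (b) and (c). Take an irregular point with $K_1\neq0$. Some $v\ne0$ satisfies $|\xi|^2(v\cdot\omega)=(v\cdot\xi)(\xi\cdot\omega)$ for all $\xi$. Since $|\xi|^2$ is irreducible over $\mathbb R$, it divides

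$$\xi\cdot\omega=(K_1\cdot\xi)\,\xi^TQ_2\xi-(K_2\cdot\xi)\,\xi^TQ_1\xi .$$

If $K_2=\alpha K_1$, this makes $Q_2-\alpha Q_1$ scalar, contrary to (a). So $K_1$ and $K_2$ are independent. For $d\ge3$, restricting the divisibility to $K_1^\perp$ puts the point in the set (c).

For $d=2$, let $\xi^*$ be $\xi$ rotated by a right angle. Irregularity gives $\xi^*\cdot\omega\equiv0$. Hence $\xi^*\cdot Q_j\xi=(K_j\cdot\xi)(l\cdot\xi)$ for a single vector $l$ and $j=1,2$. The left sides are harmonic polynomials, so $K_1\cdot l=K_2\cdot l=0$. Thus $l=0$ and $Q_1^\circ=0$. This proves the claim.

It follows that $\Gamma$ is null and has connected complement. As $d\ge2$, the set $\mathcal X_N$ of $N$-tuples of distinct regular points is also connected.

**Step 3: oscillatory perturbations.** Fix $\alpha\in\mathbb R$, and put $E=E_1+\alpha E_2$ and $K=K_1+\alpha K_2$. Define $R^0=R$ and

$$R^{k+1}=[E,R^k]=(\partial_{\theta_1}+\alpha\partial_{\theta_2})R^k+(DR^k)K-(DK)R^k .\tag{17}$$

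Extend $\delta$ complex-linearly. Take $g=\chi e_\lambda$, where $\chi\in C_c^\infty$, $e_\lambda=e^{\mathrm i\lambda\xi\cdot x}$, $|\xi|=1$, and $\lambda\to\infty$. In this step, $O(\lambda^r)$ denotes $e_\lambda$ times a function whose derivatives in $(\theta,x)$, of every order, are locally bounded by constants times $\lambda^r$.

The equation $\mathcal Du=\nabla g\cdot K_j$ can be solved recursively to any order by a sum $e_\lambda\sum_{r\ge1}\lambda^{-r}c_r$. The coefficients are supported in $\operatorname{supp}\chi$, and $c_1=-\mathrm i\chi\,\xi\cdot K_j$. By Lemma 2, enough terms make the error smaller than any given power of $\lambda$, with any given number of derivatives in $(\theta,x)$. So (16) gives

$$\delta K_j=g\,(\xi\cdot K_j)\,\xi+O(\lambda^{-1}),\qquad\delta Q_j=\mathrm i\lambda g\,(\xi\cdot K_j)\,\xi\xi^T+O(1).$$

Off $\operatorname{supp}\chi$, all variations decay faster than any power of $\lambda$.

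The definition of $R$ gives $\delta R=O(\lambda)$. If $\delta R=O(\lambda^r)$ with $r\ge0$, then varying the two identities (5) yields

$$
\begin{aligned}
\xi\cdot\delta R&=g\,\xi\cdot R+O(\lambda^{r-1}),\\
\delta R\,\xi^T-\xi\,\delta R^T&=2g\,(\omega\xi^T-\xi\omega^T)+O(\lambda^{r-1}).
\end{aligned}
$$

Use this first with $r=1$ and then with $r=0$:

$$\delta R=g\big(2\Pi_\xi\omega+(\xi\cdot R)\xi\big)+O(\lambda^{-1}).$$

By (17),

$$\delta R^1=\mathrm i\lambda(\xi\cdot K)\,\delta R-\mathrm i\lambda(\xi\cdot R)\,\delta K+O(1),$$

and the terms containing $\xi\cdot R$ cancel. At each later stage, only $(D\delta R^k)K$ contributes to the leading order. Therefore

$$\delta R^k=2g\,(\mathrm i\lambda\,\xi\cdot K)^k\,\Pi_\xi\omega(\xi)+O(\lambda^{k-1}),\qquad k\ge1 .\tag{18}$$

**Step 4: the brackets span.** Let $(x^i)\in\mathcal X_N$ with $K(x^i)\ne0$ for all $i$, and put $L=2dN$. At $\theta=0$, let $F$ be the $dN\times L$ matrix with columns $(R^k(x^i))_{i\le N}$, $1\le k\le L$.

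The map $g\mapsto\delta F$ is onto. Otherwise there is a nontrivial relation $\sum_{i,k}v_{ik}\cdot\delta R^k(x^i)=0$, valid for all $g$. Choose $i$ occurring in it, and the largest $k$ with $v_{ik}\ne0$. Take $\chi$ equal to one near $x^i$ and zero near the other points. Dividing by $\lambda^k$ and using (18),

$$(\xi\cdot K(x^i))^k\;v_{ik}\cdot\Pi_\xi\omega(\xi)=0\qquad\text{for all unit }\xi .$$

The first factor is nonzero for a dense set of $\xi$, so this contradicts the regularity of $x^i$.

The matrices of rank below $dN$ form finitely many submanifolds of codimension at least $L-dN+1>dN$. By transversality, for a residual set of densities, $F$ has full rank at every such configuration.

At a regular point, $K_1$ and $K_2$ do not both vanish. Every configuration in $\mathcal X_N$ is therefore covered by some rational $\alpha$. Intersect the residual sets over $\alpha$ and $N$, and with that of Step 2.

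**Step 5: loops.** On $\{|\theta|<r\}\times\mathbb R^{dN}$, consider the two fields

$$\partial_{\theta_j}+\sum_iK_j(\theta,x^i)\cdot\nabla_{x^i},\qquad j=1,2 .$$

By Step 4, they and their brackets span the tangent space at every point of $\{0\}\times\mathcal X_N$. By the Chow–Rashevskii theorem, each such point is interior to its orbit. The orbits thus partition the connected set $\{0\}\times\mathcal X_N$ into relatively open pieces, so it lies in a single orbit.

Join $(0,(x^i))$ to $(0,(y^i))$ by a concatenation of integral curves. Its projection to the $\theta$-plane is the required loop. This proves Proposition 2. ∎

**Proof of Theorem 3.** For each $n$, choose distinct points $y^{1,n},\dots,y^{N,n}\notin\Gamma$ with $y^{i,n}\to y^i$. Proposition 2 gives a loop $\gamma_n$ in the ball of radius $1/n$ that carries each $x^i$ to $y^{i,n}$. Insert it at time zero. By Lemma 4, the duration $\varepsilon_n\le1/n$ can be chosen so that $X^{z^n}_{\varepsilon_n}(x^i)\to y^i$ in probability.

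After time $\varepsilon_n$ one has $\dot z^n=\dot z$. Since $z^n\to z$ uniformly, Lemmas 1 and 2 show that $b$ and $K$ in (4) converge in $C^\infty$, uniformly in time, with a common linear growth bound. Gronwall's inequality gives $X_t^{z^n}(x^i)\to X_t^z(y^i)$ in probability. ∎
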